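# Kernel-based prediction for the partially functional linear model with bounded scalar covariates: sharp minimax rates and randomized sketches

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study prediction in the partially functional linear model with Gaussian noise, a slope in a ball of a reproducing kernel Hilbert space, and $p$ bounded scalar covariates, at most $p_0$ of them active. We assume that the scalar coefficients are identifiable with a fixed constant and that the kernel-smoothed curve has a sub-Gaussian norm. If the composite kernel has eigenvalues of order $\ell^{-2r}$, $r>1/2$, an average of doubly penalized least squares fits over random half-samples attains, with high probability, the rate
$$n^{-2r/(2r+1)}+p_0\log(ep/p_0)/n$$
whenever $n\ge Cp_0\log(2p)$. It uses neither $r$ nor $p_0$. The rate is minimax, and for $n\le cp_0\log(2p)$ the minimax error over such designs is infinite. This closes the logarithmic gap in the main theorem of Lv, He and Wang (2021) and removes their three regularity conditions on the projections of the scalar covariates. Gaussian sketches preserve the rate, and we find the optimal order of the sketch dimension whenever that order is at least $\log n$.

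## 1. Introduction

Functional linear regression explains a response by the integral $\langle X,f^*\rangle_{\mathcal L_2}=\int_{\mathcal T}X(x)f^*(x)\,dx$ of a random curve against an unknown slope. When a long vector $\mathbf Z=(Z_1,\dots,Z_p)^T$ is recorded with the curve, one obtains the partially functional linear model (PFLM)
$$Y=g^*(\mathbf U)+\varepsilon,\qquad g^*(\mathbf U)=\langle X,f^*\rangle_{\mathcal L_2}+\mathbf Z^T\gamma^*,\qquad \mathbf U=(X,\mathbf Z).\tag{1.1}$$
Here $X$ is centered and $\varepsilon\sim N(0,1)$ is independent of $\mathbf U$. The slope belongs to a reproducing kernel Hilbert space (RKHS) $\mathcal H_K$. The vector $\gamma^*$ has at most $p_0$ nonzero entries, $1\le p_0\le p$, of arbitrary size. We observe $n$ independent copies of $(\mathbf U,Y)$.

Lv, He and Wang (2021), henceforth LHW, combine a squared RKHS penalty with an $\ell_1$ penalty. Their Theorem 1 bounds the prediction error by a multiple of $n^{-2r/(2r+1)}+p_0\log(2p)/n$, whereas their lower bounds contain $\log(p/p_0)$. Their tuning depends on $r$, and the linear projection of every $Z_j$ on $X$ must be bounded and smooth. We show that, without these requirements, the minimax rate is
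$$\psi_n=n^{-\frac{2r}{2r+1}}+\frac{p_0\log(ep/p_0)}{n}.$$

### 1.1 Our Contributions

All results assume bounded scalar covariates, identifiability and a tail bound on $X$ (Conditions A–C below). Statements involving $r$ also assume polynomial eigenvalue decay (Condition D).

The first contribution is an estimator that attains $\psi_n$ for $n\ge Cp_0\log(2p)$, without knowledge of $r$ or $p_0$. Thus it applies whenever the bound of LHW is below a small constant. The underlying inequality covers arbitrary spectra and allows a small misspecification.

The second is that neither the rate nor this range can be improved, apart from constants. The range includes sample sizes at which uniform restricted eigenvalue conditions fail. There the main difficulty is to pass from in-sample to out-of-sample error without losing logarithms, and we do so by averaging over half-samples.

The third is a risk bound for a sketched estimator. A Gaussian sketch of dimension of order $\max\{\psi_n^{-1/(2r)},\log n\}$ keeps the rate. Every sketch chosen without the responses needs dimension of order at least $\psi_n^{-1/(2r)}$.

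### 1.2 Related Work

Shin and Lee (2012) and Kong et al. (2016) treat the PFLM by principal components. The RKHS theory goes back to Yuan and Cai (2010) and Cai and Yuan (2012); the latter paper already tunes by empirical eigenvalues. LHW, the work closest to ours, combine this theory with the method of Müller and van de Geer (2015). Zhang and Lei (2020) allow a slowly growing, non-sparse scalar part. Wang et al. (2022) treat functional responses with Gaussian covariates and norm-constrained coefficients. Apart from discretization error, their bound is $\log n\,\{n^{-2r/(2r+1)}+p_0\log(p\vee n)/n\}$.

In the linear model, Bellec, Lecué and Tsybakov (2018) obtain $p_0\log(ep/p_0)/n$ under restricted eigenvalue conditions, and our Lemma 3 is modelled on their noise bound. For bounded designs, such conditions and restricted isometries are studied by Rudelson and Zhou (2013), Brugiapaglia et al. (2021) and Burstein, Iosevich and Krause (2026). That route cannot reach $n\asymp p_0\log p$. Indeed, if $p_0$ and $p/p_0$ exceed a power of $\log p$, a sampled Walsh matrix has a $p_0$-sparse null vector unless $n\gtrsim p_0\log p_0\log(p/p_0)$ (Błasiok et al., 2019).

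Candès and Plan (2011) reach $n\asymp p_0\log p$ for isotropic designs, with extra logarithms in the noisy error. Kueng and Gross (2014) treat noiseless anisotropic designs under additional conditioning and incoherence assumptions. Both use the golfing scheme of Gross (2011), and our Lemma 1 is a sequential version of it.

Our averaging step is subagging (Bühlmann and Yu, 2002). Its analysis uses the stability mechanism of Soloff, Barber and Willett (2024) and the forward and reverse martingale argument of Aden-Ali et al. (2023). Larsen (2023) showed that bagging removes a logarithm in classification. Montasser (2026) combines bagging with the same martingale technique in robust classification. Our sketches follow Yang, Pilanci and Wainwright (2017), and their analysis follows Halko, Martinsson and Tropp (2011).

### 1.3 Paper organization

Section 2 defines the estimator. Section 3 states the upper and lower bounds, Section 4 treats sketches, and Section 5 concludes. The main proofs are in Appendix A, and the probability tools in Appendix B.

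## 2. Problem Statement and Proposed Method

### 2.1 Notation

We identify $g=(f,\gamma)\in\mathcal H_K\times\mathbb R^p$ with the function $g(\mathbf U)=\langle X,f\rangle_{\mathcal L_2}+\mathbf Z^T\gamma$. Put $\|g\|^2=\mathbb E g(\mathbf U)^2$, and $\|g\|_I^2=|I|^{-1}\sum_{i\in I}g(\mathbf U_i)^2$ for a set $I$ of observations. Let $\sigma_k(\gamma)$ be the sum of all but the $k$ largest of the $|\gamma_j|$, and let $L_k=\log(ep/k)$.

### 2.2 Kernel Method

Let $K$ be a Mercer kernel on a compact interval $\mathcal T$, with integral operator $L_K$. The element $B=L_KX\in\mathcal H_K$ satisfies
$$\langle X,f\rangle_{\mathcal L_2}=\langle B,f\rangle_K,\qquad \|B\|_K=\|L_K^{1/2}X\|_{\mathcal L_2}.$$
Write $s_1\ge s_2\ge\cdots$ and $\varphi_1,\varphi_2,\dots$ for the eigenvalues and orthonormal eigenvectors of $T=\mathbb E[B\otimes B]$. The nonzero $s_\ell$ are the eigenvalues of the composite kernel $K^{1/2}C_XK^{1/2}$, where $C_X$ is the covariance of $X$. We measure its complexity by
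$$\omega_n=\min_{k\ge0}\Big\{\frac kn+\Big(\frac1n\sum_{\ell>k}s_\ell\Big)^{1/2}\Big\}.$$

### 2.3 Regularized Estimation and Averaging

Fix a confidence parameter $t$ and a closed subspace $\mathcal V\subset\mathcal H_K$, with orthogonal projection $P$. Unless stated otherwise, $\mathcal V=\mathcal H_K$. Set
$$N=\lfloor n/2\rfloor,\quad \nu^2=\frac{t\log n}{n},\quad \lambda_k=100\sqrt{L_k/N},\quad \mathcal K=\{\min(2^j,p):j\ge0,\ 2^j\le n\}.$$
For a set $I$ of $N$ observations, define $\widehat g_I$ in three steps.

1. Let $\hat s_\ell$ be the eigenvalues of $(N^{-1}\langle PB_i,PB_j\rangle_K)_{i,j\in I}$. Let $\mu$ be the smallest number with $\mu\ge\nu$ and $\sum_\ell \hat s_\ell/(\hat s_\ell+\mu^2)\le N\mu^2$.
2. Put $Q(g)=N^{-1}\sum_{i\in I}(Y_i-g(\mathbf U_i))^2+\mu^2\|f\|_K^2$. For each $k\in\mathcal K$, compute
$$\widehat g_k=(\widehat f_k,\widehat\gamma_k)\in\operatorname*{argmin}_{f\in\mathcal V,\ \gamma\in\mathbb R^p}\{Q(g)+\lambda_k\|\gamma\|_1\}.\tag{2.1}$$
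3. Set $\widehat g_I=\widehat g_{\hat k}$, where $\hat k$ minimizes $Q(\widehat g_k)+k\lambda_k^2+\lambda_k\sigma_k(\widehat\gamma_k)$.

Ties are resolved by minimal Hilbert norm and smallest $k$, so $\widehat g_I$ is symmetric in its observations. Finally, draw $M=\lceil t\log^3n\rceil$ independent uniform $N$-subsets $I_1,\dots,I_M$ of $\{1,\dots,n\}$, and set
$$\widehat g=\frac1M\sum_{j=1}^M\widehat g_{I_j}.\tag{2.2}$$
Each problem (2.1) is convex and finite-dimensional, since $\widehat f_k$ lies in the span of the $PB_i$. Numerical constants have not been optimized.

## 3. Main Results: Minimax Rates

### 3.1 Upper Bounds

**Condition A** (Identifiability). There is $\Lambda>0$ such that $\|g\|\ge\Lambda\|\gamma\|_2$ for every $g=(f,\gamma)$.

**Condition B** (Design). $|Z_j|\le1$ for all $j$.

**Condition C** (Light tail). $\mathbb P(\|B\|_K\ge x)\le c_1e^{-c_2x^2}$ for all $x>0$.

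**Condition D** (Eigenvalue decay). $s_\ell\asymp\ell^{-2r}$ for some $r>1/2$.

After rescaling $\mathbf Z$, these follow from the conditions of LHW. Condition A is their lower bound on the covariance of $\mathbf Z$ after linear projection on $X$. LHW also bound the largest eigenvalue of the covariance of the projections, their supremum norms and their RKHS norms. We need none of these three bounds.

The difference matters already for Gaussian $X$. A bounded centered Gaussian variable vanishes, so their supremum bound forces $\mathbf Z$ to be uncorrelated with $X$. Conditions A and B allow, for example, $Z_j$ to be the sign of the $j$th principal component score of $X$, with $\Lambda^2=1-2/\pi$.

Constants below depend only on $\Lambda,c_1,c_2,c_3$ and, where it is assumed, on the constants in Condition D.

**Theorem 1.** *Assume model (1.1), Conditions A–C and $\|f^*\|_K\le c_3$. There are constants $C_0,C$ such that, if*
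$$\log n\le t\le\sqrt{n/\log n}\qquad\text{and}\qquad n\ge C_0\,p_0\{\log(2p)+t\},\tag{3.1}$$
*then with probability at least $1-e^{-t}$,*
$$\|\widehat g-g^*\|^2\le C\delta_n,\qquad \delta_n:=\omega_n+\frac{p_0\log(ep/p_0)}n+\frac{t\log n}{n}.$$

**Corollary 1.** *Assume also Condition D, and take $t=\log n$. There is $C_1$ such that $n\ge C_1p_0\log(2p)$ implies $\|\widehat g-g^*\|^2\le C\psi_n$ with probability at least $1-1/n$.*

For instance, if $p_0\asymp\sqrt n$ and $p\asymp p_0\log n$, the bound improves that of LHW by a factor of order $\log n/\log\log n$. The rate $\psi_n$ persists for $t$ up to a small multiple of $\min\{n/p_0,\ n^{1/(2r+1)}/\log n\}$. We do not claim the larger confidence exponent $n^{1/(2r+1)}+\log(2p)$ stated by LHW.

Theorem 1 is the case $g_0=g^*$ of the following inequality.

**Theorem 2.** *Let $Y=g^*(\mathbf U)+\varepsilon$, with $\varepsilon$ as in (1.1) and $g^*$ not necessarily linear. Assume Conditions A–C and (3.1), and let $\mathcal V$ be nonrandom. Let $g_0=(f_0,\gamma_0)$ be fixed, where $f_0\in\mathcal V$, the vector $\gamma_0$ has at most $p_0$ nonzero entries, and*
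$$\|f_0\|_K\le c_3,\qquad |g^*-g_0|\le c_3(1+\|B\|_K),\qquad \|g^*-g_0\|^2\le c_3/t.$$
*Then, with probability at least $1-e^{-t}/2$,*
$$\|\widehat g-g^*\|^2\le C(\|g^*-g_0\|^2+\delta_n).$$

### 3.2 Lower Bounds

Suprema below run over $\|f^*\|_K\le1$ and over $\gamma^*$ with at most $p_0$ nonzero entries.

**Theorem 3.** *Let $X$ satisfy Conditions C and D. There are $c,n_1>0$ and, for each $p$, a vector $\mathbf Z$ independent of $X$ with centered orthonormal $\pm1$ coordinates, such that the following hold for all $n\ge n_1$, all $p_0\le p$ and every estimator $\widetilde g$.*

*(i) $\sup\mathbb P(\|\widetilde g-g^*\|^2\ge c\psi_n)\ge1/2$.*

*(ii) If $n\le c\,p_0\log(2p)$, then $\sup\mathbb P(\|\widetilde g-g^*\|\ge x)\ge1/2$ for every $x>0$.*

This design satisfies all the conditions of LHW, because its projections on $X$ vanish. Consequently, under their conditions as under ours, the minimax error in probability is of order $\psi_n$ when $n\ge C_1p_0\log(2p)$, and is infinite when $n\le cp_0\log(2p)$. Their Theorem 1 displays no sample-size restriction, but part (ii) shows that any bound uniform in $\gamma^*$ needs one.

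## 4. Randomized Sketches and Optimization

### 4.1 The Sketched Estimator

For ease of notation, suppose that $2n$ observations are available. Let $\mathbb S$ be an $m\times n$ matrix of independent standard normal entries, and put
$$\mathcal V=\operatorname{span}\Big\{L_K\Big(\sum_{i=1}^n\mathbb S_{ji}X_{n+i}\Big):1\le j\le m\Big\}.$$
Let $\widehat g_{\mathbb S}$ be the estimator (2.2), computed with this $\mathcal V$ from the first $n$ observations. In an orthonormal basis of $\mathcal V$, each problem (2.1) has at most $m+p$ variables. The $\hat s_\ell$ come from an $m\times m$ matrix, so no $n\times n$ kernel matrix is needed.

### 4.2 Choice of the Sketch Dimension

**Theorem 4.** *(i) Under the assumptions of Theorem 1, with $C_0$ large enough and $m\ge256t$, with probability at least $1-e^{-t}$,*
$$\|\widehat g_{\mathbb S}-g^*\|^2\le C\Big(\delta_n+\frac1m\sum_{\ell>m/8}s_\ell\Big).$$

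*(ii) Take the design of Theorem 3. Let $\mathcal V$ have dimension at most $m$ and depend only on the covariates and on independent randomness. Every estimator $\widetilde g\in\mathcal V\times\mathbb R^p$ satisfies*
$$\sup\mathbb P(\|\widetilde g-g^*\|^2\ge s_{4m}/2)\ge1/2.$$

Under Condition D both sketching terms have order $m^{-2r}$. In the setting of Corollary 1, the dimension
$$m\asymp\psi_n^{-1/(2r)}\asymp\min\Big\{n^{\frac1{2r+1}},\ \Big(\frac{n}{p_0\log(ep/p_0)}\Big)^{\frac1{2r}}\Big\}$$
is therefore necessary for the rate $\psi_n$, and is sufficient provided also $m\ge256\log n$. When the sparse term dominates, this is smaller than the statistical dimension $n^{1/(2r+1)}$ recommended by LHW.

## 5. Conclusion

Under Conditions A–D, we have determined up to constants both the minimax prediction rate of the PFLM and the sample sizes at which it is attainable. The estimator adapts to smoothness and sparsity, and can be sketched. We have not shown that averaging is necessary: Lemma 4 bounds a single fit within a factor $\log^3n$ of the rate. Nor do we improve the separate bound of LHW for $\gamma^*$ when the functional term dominates.

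## Appendix A. Proofs of the Main Results

Sections A.1–A.3 use the assumptions of Theorem 2. Fix a set $S$ of size $p_0$ containing the support of $\gamma_0$, and put
$$u=8t,\qquad \tau^2=\frac{\log(2p)+t}{n},\qquad \Delta_0=\|g^*-g_0\|^2+\omega_n+\nu^2,\qquad \Delta=\Delta_0+\frac{p_0L_{p_0}}n.$$
Constants $C$ do not depend on $C_0$. Taking $C_0$ large makes $n$ large and $p_0\tau^2$ small. Since $\omega_n\le Cn^{-1/2}$, we have $t\Delta_0\le C$. By Condition C we may choose $R\asymp\sqrt{\log n}$ with
$$\mathbb E\big[e^{c_2\|B\|_K^2/2}1\{\|B\|_K>R\}\big]\le n^{-2}.\tag{A.1}$$
Let $n_0=\lfloor n/4\rfloor$ and $I_0=\{1,\dots,n_0\}$. For $w=(f,h)\in\mathcal H_K\times\mathbb R^p$, define
$$[w]=\|w\|_{I_0}+\nu\|f\|_K+\tau\|h_{S^c}\|_1.$$
Facts (B1)–(B7) and Lemma 5 are stated in Appendix B.

### A.1 The design

**Lemma 1.** *For fixed $q\in\mathbb R^S$, with probability at least $1-ne^{-u}$, every $w=(f,h)$ satisfies*
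$$|q^Th_S|\le C\|q\|_2[w],\qquad \|h_S\|_2\le C\sqrt{p_0}\,[w].$$

**Proof.** *Population weights.* Let $v\in\mathbb R^S$ be a unit vector. Condition A and the Riesz theorem give a function $W_v(\mathbf U)$, linear in $v$, with $\|W_v\|\le1/\Lambda$ and $\mathbb E[W_vw(\mathbf U)]=v^Th_S$ for all $w$. That is,
$$\mathbb E[W_v\mathbf Z_S]=v,\qquad \mathbb E[W_v\mathbf Z_{S^c}]=0,\qquad \mathbb E[W_vB]=0.$$
Put $\overline W_v=W_v1\{|W_v|\le\sqrt{n_0/u},\ \|B\|_K\le R\}$. The bound $\mathbb E|W_v|1\{|W_v|>x\}\le\Lambda^{-2}/x$, Cauchy–Schwarz and (A.1) give
$$\mathbb E|W_v-\overline W_v|\le C\sqrt{u/n},\qquad \mathbb E\big[|W_v-\overline W_v|\,\|B\|_K\big]\le C\nu.\tag{A.2}$$
In particular, $v^T\mathbb E[\overline W_v\mathbf Z_S]\ge1-C\sqrt{p_0u/n}\ge1/2$.

*Sample weights.* Assume $\|q\|_2=1$ and set $\rho_0=q$. For $i\le n_0$, let $x=u\|\rho_{i-1}\|_2$ and $v=\rho_{i-1}/\|\rho_{i-1}\|_2$, and define
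$$a_i=\frac{16}{n_0}\tanh(x)\,\overline W_v(\mathbf U_i),\qquad \rho_i=\rho_{i-1}-a_i\mathbf Z_{i,S}.$$
If $\rho_{i-1}=0$, put $a_i=0$. Writing $\mathbb E_{i-1}$ for expectation given the past,
$$a_i^2\le \frac C{nu},\qquad \mathbb E_{i-1}a_i^2\le \frac{C\tanh^2x}{n^2},\qquad \|ua_i\mathbf Z_{i,S}\|_2\le C\sqrt{p_0u/n}\le1.\tag{A.3}$$
The function $\Phi(y)=\cosh\|y\|_2-1$ has Hessian of norm at most $\cosh\|y\|_2$. Taylor's formula and $\cosh(x+1)\le e\cosh x$ yield
$$\begin{aligned}\mathbb E_{i-1}\Phi(u\rho_i)&\le\Phi(u\rho_{i-1})-\frac{8u}{n_0}\sinh x\tanh x+\frac{Cp_0u^2}{n^2}\cosh x\tanh^2x\\&\le(1-4u/n_0)\,\Phi(u\rho_{i-1}).\end{aligned}$$
The last step uses the smallness of $p_0u/n$ and $\sinh x\tanh x\ge\cosh x-1$. Thus $\mathbb E\Phi(u\rho_{n_0})\le e^{-3u}/2$. As $\Phi(y)\ge\|y\|_2^2/2$, Markov's inequality gives $\|\rho_{n_0}\|_2\le e^{-u}$, except with probability $e^{-u}$.

Except with a further probability $4e^{-u}$, we also have
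$$\sum_ia_i^2\le \frac Cn,\qquad \Big\|\sum_ia_i\mathbf Z_{i,S^c}\Big\|_\infty\le C\tau,\qquad \Big\|\sum_ia_iB_i\Big\|_K\le C\nu.\tag{A.4}$$
The first bound follows from (B1) and (A.3). For the second, apply (B2) to $\pm a_iZ_{ij}$, $j\notin S$, with $\theta=n\tau$ and $x=\log(2p)+u$. The conditional means sum to at most $C\sqrt{u/n}$ by (A.2), and the quadratic terms sum to at most $C/n$ for every $j$. For the third, the conditional means contribute $C\nu$ by (A.2). The centered sum is at most $CR\sqrt{u/n}\le C\nu$ by (B3) and (A.3).

*Conclusion.* We have the identity
$$q^Th_S=\sum_ia_iw(\mathbf U_i)-\Big\langle\sum_ia_iB_i,f\Big\rangle_K-\Big(\sum_ia_i\mathbf Z_{i,S^c}\Big)^Th_{S^c}+\rho_{n_0}^Th_S.$$
By (A.4), $|q^Th_S|\le C[w]+e^{-u}\|h_S\|_2$. Apply this also to the $p_0$ coordinate vectors. Since $\sqrt{p_0}e^{-u}\le1/2$, we obtain $\|h_S\|_2\le C\sqrt{p_0}[w]$, and substituting back gives the first claim. The failure probability is at most $5(p_0+1)e^{-u}\le ne^{-u}$. ∎

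The next lemma applies Lemma 1 to a new covariate vector.

**Lemma 2.** *There is a set $\mathcal U$ of covariate values, determined by $(\mathbf U_i)_{i\in I_0}$, with the following properties.*

*(i) With probability at least $1-n^4e^{-u}$, we have $\mathbb E_{\mathbf U}[(1+\|B\|_K^2)1\{\mathbf U\notin\mathcal U\}]\le Cn^{-2}$.*

*(ii) $|w(\mathbf U)|\le C\sqrt{n/t}\,[w]$ for all $\mathbf U\in\mathcal U$ and all $w$.*

*(iii) Let $\mathbf U_i'\in\mathcal U$ be finitely many fixed points. Let $\eta$ be a random vector with $\mathbb Ee^{b^T\eta}\le e^{\|b\|_2^2/2}$ for all $b$. Then for every vector $a$,*
$$\mathbb E_\eta\sup_{[w]\le1}\Big|\sum_ia_i\eta_iw(\mathbf U_i')\Big|\le C\sqrt n\,\|a\|_2.$$

**Proof.** Let $\mathcal U$ consist of the points at which $\|B\|_K\le R$ and $|\mathbf Z_S^Th_S|\le C\sqrt{p_0}[w]$ for all $w$. Apply Lemma 1 with $q=\mathbf Z_S$ for an independent $\mathbf U$. By Markov's inequality, except with probability $n^4e^{-u}$, the second requirement fails on a set of measure at most $n^{-3}$. Together with (A.1), this proves (i).

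For $\mathbf U\in\mathcal U$,
$$|w(\mathbf U)|\le R\|f\|_K+\|h_{S^c}\|_1+C\sqrt{p_0}[w]\le C\sqrt{n/t}\,\|\iota_0w\|+C\|h_{S^c}\|_1,$$
where $\iota_0w=((w(\mathbf U_i)/\sqrt{n_0})_{i\in I_0},\nu f)$ lies in the Hilbert space $\mathbb R^{n_0}\oplus\mathcal H_K$. Since $1/\tau\le\sqrt{n/t}$, (ii) follows.

By the Hahn–Banach theorem, the last display gives a representation
$$w(\mathbf U)=\langle\zeta_1(\mathbf U),\iota_0w\rangle+\zeta_2(\mathbf U)^Th_{S^c},\qquad \|\zeta_1\|\le C\sqrt{n/t},\quad\|\zeta_2\|_\infty\le C.$$
The hypothesis on $\eta$ implies $\mathbb E\eta\eta^T\preceq\mathrm{Id}$. Hence the expectation in (iii) is at most
$$\mathbb E\Big\|\sum_ia_i\eta_i\zeta_1(\mathbf U_i')\Big\|+\frac1\tau\mathbb E\Big\|\sum_ia_i\eta_i\zeta_2(\mathbf U_i')\Big\|_\infty\le C\Big(\sqrt{n/t}+\frac{\sqrt{\log(2p)}}\tau\Big)\|a\|_2.$$
This is at most $C\sqrt n\|a\|_2$. ∎

### A.2 One half-sample

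In this subsection $I=\{1,\dots,N\}$ and $|w|^2=\|w\|_I^2+\mu^2\|f\|_K^2$. Note that $[w]\le C|w|+\tau\|h_{S^c}\|_1$.

**Lemma 3.** *With probability at least $1-ne^{-u}$, for all $k\in\mathcal K$ and $w\in\mathcal V\times\mathbb R^p$,*
$$\frac2N\sum_{i\in I}\varepsilon_iw(\mathbf U_i)\le\frac{|w|^2}4+36\Big(\mu^2+\frac{p_0+u}N\Big)+\frac{k\lambda_k^2+\lambda_k\sigma_k(h_{S^c})}4.$$

**Proof.** Condition on the covariates and fix $k$. In $\mathbb R^N\oplus\mathcal V$, put $\iota w=((w(\mathbf U_i)/\sqrt N)_i,\mu f)$ and $\xi=((\varepsilon_i/\sqrt N)_i,0)$. Let
$$D^2=\mu^2+(p_0+u+2kL_k)/N,\qquad \beta=\tfrac14D\sqrt{N/L_k}.$$
For $J\supset S$ with $|J\setminus S|\le2k$, define
$$F_J=\sup\{\langle\xi,\iota w\rangle:|w|\le1,\ \|h_{J^c}\|_1\le\beta,\ \|h_{J^c}\|_\infty\le\beta/k\}.$$
Let $P_J$ project onto $\iota(\mathcal V\times\mathbb R^J)$. Then
$$\langle\xi,\iota w\rangle=\langle P_J\xi,\iota w\rangle+\sum_{j\notin J}h_jG_j,$$
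where the $G_j$ are centered Gaussian variables of variance at most $1/N$. Diagonalizing the empirical covariance on $\mathcal V$ gives
$$\mathbb E\|P_J\xi\|^2\le\frac1N\Big(\sum_\ell\frac{\hat s_\ell}{\hat s_\ell+\mu^2}+|J|\Big)\le D^2.$$
The sum over $j\notin J$ is at most $\beta\overline G$, where $\overline G$ is the mean of the $k$ largest $|G_j|$, padded with zeros if necessary. Jensen's inequality gives $\exp\{N(\mathbb E\overline G)^2/4\}\le\sqrt2p/k$. So $\mathbb E\overline G\le2\sqrt{L_k/N}$ and $\mathbb EF_J\le3D/2$.

Each $F_J$ is $N^{-1/2}$-Lipschitz in the noise, and there are at most $e^{2kL_k}$ sets $J$. Gaussian concentration gives $\max_JF_J\le(3/2+\sqrt2)D\le3D$, except with probability $e^{-u}$.

Given $w$, let $J$ consist of $S$ and the $2k$ largest coordinates of $h_{S^c}$. Then $\|h_{J^c}\|_1\le\sigma_k(h_{S^c})$ and $\|h_{J^c}\|_\infty\le\sigma_k(h_{S^c})/k$. By homogeneity,
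$$2\langle\xi,\iota w\rangle\le6D|w|+24\sqrt{L_k/N}\,\sigma_k(h_{S^c}).$$
Use $6D|w|\le|w|^2/4+36D^2$ and a union bound over $k$. ∎

**Lemma 4.** *There is $C_*$ such that, with probability at least $1-Cn^4e^{-u}$, the error $w=(f,h)=\widehat g_I-g_0$ satisfies*
$$\|w\|_I+\nu\|f\|_K+\tau\|h_{S^c}\|_1+\frac{\|h_S\|_2}{\sqrt{p_0}}+\frac{\|w\|}{\log^{3/2}n}\le C_*\sqrt\Delta.\tag{A.5}$$

**Proof.** *The ridge parameter.* Let $j$ attain the minimum defining $\omega_n$. Compression by $P$ does not increase eigenvalues. So Lemma 5(i) gives, except with probability $4e^{-u}$,
$$\|g^*-g_0\|_I^2\le C\Delta,\qquad \sum_{\ell>j}\hat s_\ell\le2n\omega_n^2+C\nu^2.$$
For $y=C'(\omega_n+\nu^2)$ with $C'$ large, it follows that
$$\sum_\ell\frac{\hat s_\ell}{\hat s_\ell+y}\le n\omega_n+\frac{2n\omega_n^2+C\nu^2}{y}\le Ny.$$
Hence $\mu^2\le C\Delta$.

*Basic inequalities.* Expanding $Q$ and applying Lemma 3, we get for all $k\in\mathcal K$ and $w\in\mathcal V\times\mathbb R^p$,
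$$Q(g_0+w)-Q(g_0)\ge\tfrac12|w|^2-C\Delta-\tfrac14k\lambda_k^2-\tfrac14\lambda_k\sigma_k(h_{S^c}).\tag{A.6}$$
Here the cross terms with $g^*-g_0$ and $f_0$ were bounded by $C\sqrt\Delta|w|\le|w|^2/4+C\Delta$.

Lemma 1 with $q=\operatorname{sign}(\gamma_{0,S})$, and the smallness of $\sqrt{p_0}\tau$, give
$$\|\gamma_0+h\|_1-\|\gamma_0\|_1\ge\|h_{S^c}\|_1+q^Th_S\ge\tfrac12\|h_{S^c}\|_1-C\sqrt{p_0}|w|.$$
For $w=\widehat g_k-g_0$, optimality in (2.1) therefore implies
$$Q(\widehat g_k)-Q(g_0)+\tfrac12\lambda_k\|h_{S^c}\|_1\le C\lambda_k\sqrt{p_0}|w|.\tag{A.7}$$
Combining this with (A.6),
$$\tfrac12|w|^2+\tfrac14\lambda_k\|h_{S^c}\|_1\le C\Delta+\tfrac14k\lambda_k^2+C\lambda_k\sqrt{p_0}|w|.\tag{A.8}$$

*Selection.* Take $k\in\mathcal K\cap[p_0,2p_0]$. Then $k\lambda_k^2\le C\Delta$, and (A.8) gives $|w|^2+\lambda_k\|h_{S^c}\|_1\le C\Delta$. Since $\sigma_k(\widehat\gamma_k)\le\|h_{S^c}\|_1$, (A.7) shows that the selection criterion at $k$ is at most $Q(g_0)+C\Delta$.

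The same bound then holds at $\hat k$. From now on let $w=\widehat g_{\hat k}-g_0$. As $\sigma_{\hat k}(h_{S^c})\le\sigma_{\hat k}(\widehat\gamma_{\hat k})$, (A.6) gives
$$|w|^2+\hat k\lambda_{\hat k}^2\le C\Delta.$$
Then (A.8) gives
$$\|h_{S^c}\|_1\le C\Delta/\lambda_{\hat k}+C\sqrt{p_0\Delta}.\tag{A.9}$$

We claim that $\{\log(2p)+t\}\Delta\le CL_{\hat k}$.

- If $\Delta\le2\Delta_0$, this follows from $t\Delta_0\le C$ and $\log(2p)\le L_{\hat k}+\log\hat k\le L_{\hat k}+t$.
- Otherwise $\Delta\le2p_0L_{p_0}/n$, so the left side is at most $2L_{p_0}$ and $\hat kL_{\hat k}\le Cp_0L_{p_0}$. The ratio $y=L_{p_0}/L_{\hat k}$ then satisfies $y=1+\log(\hat k/p_0)/L_{\hat k}\le1+\log_+(Cy)$, whence $y\le C$.

The claim says that $\tau\sqrt\Delta\le C\lambda_{\hat k}$. By (A.9), $\tau\|h_{S^c}\|_1\le C\sqrt\Delta$. Thus $[w]\le C\sqrt\Delta$, and Lemma 1 bounds $\|h_S\|_2$. This controls the first four terms of (A.5). They imply the crude bound
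$$|w(\mathbf U)|\le\|B\|_K\|f\|_K+\|h\|_1\le Cn\sqrt\Delta\,(1+\|B\|_K).\tag{A.10}$$

*The last term.* Condition on the observations in $I_0$, and consider the class $\{w1_{\mathcal U}:[w]\le C\sqrt\Delta\}$. By Lemma 2, its squares are bounded by $Cn\Delta/t$. Its worst-case Rademacher complexity at sample size $N-n_0$ is at most $C\sqrt\Delta$. Applying (B4) on $I\setminus I_0$ gives $\|w1_{\mathcal U}\|^2\le C\Delta\log^3n$. Finally, (A.10) and Lemma 2(i) give $\|w1_{\mathcal U^c}\|^2\le C\Delta$. ∎

### A.3 Proofs of Theorems 1 and 2 and Corollary 1

For each $N$-subset $I$, let $w_I=\widehat g_I-g_0$ if (A.5) holds, and let $w_I=0$ otherwise. Then $w_I$ is a symmetric function of the observations in $I$ and always satisfies (A.5). Every convex combination of the $w_I$ satisfies (A.10). Let $F$ be their average over all $N$-subsets. The main task is to prove $\|F\|^2\le C\Delta$.

*Step 1: a deterministic leave-one-out bound.* Put $k_0=\lceil3n/4\rceil$. For $k_0\le k\le n$, let $I$ be uniform among the $N$-sets with $I_0\subset I\subset\{1,\dots,k\}$, and put $G_k=\mathbb E_Iw_I$. For these sets, $[w_I]\le C\sqrt\Delta$.

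For $n_0<i\le k$, let $\chi_i=1\{i\in I\}$. Its mean is $\pi=(N-n_0)/(k-n_0)\in[1/4,3/4]$. Let $G_k^{+i}$ and $G_k^{-i}$ be the means of $w_I$ given $\chi_i=1$ and $\chi_i=0$. Jensen's inequality gives
$$\sum_iG_k^{+i}(\mathbf U_i)^2\le\pi^{-1}\mathbb E_I\sum_{i\in I}w_I(\mathbf U_i)^2\le Cn\Delta.$$
Moreover,
$$G_k^{+i}-G_k^{-i}=\frac{\mathbb E_I[(\chi_i-\pi)w_I]}{\pi(1-\pi)}.$$
Let $a$ be a unit vector supported on the indices with $\mathbf U_i\in\mathcal U$. Lemma 2(iii) and (B5) give
$$\sum_ia_i(G_k^{+i}-G_k^{-i})(\mathbf U_i)\le C\sqrt{n\Delta}.$$
Taking the supremum over $a$ and using the triangle inequality, we obtain, for every data set,
$$\sum_{i=n_0+1}^kG_k^{-i}(\mathbf U_i)^21\{\mathbf U_i\in\mathcal U\}\le Cn\Delta.\tag{A.11}$$

*Step 2: two martingales.* For $k_0<k\le n$, put $\xi_k=G_{k-1}(\mathbf U_k)^21\{\mathbf U_k\in\mathcal U\}$. By Lemma 2(ii), $0\le\xi_k\le Cn\Delta/t$.

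Let $\mathcal E_k$ be the $\sigma$-field of events invariant under permutations of observations $n_0+1,\dots,k$. These fields increase as $k$ decreases, and $\xi_k$ is $\mathcal E_{k-1}$-measurable. Since $G_{k-1}=G_k^{-k}$, exchangeability and (A.11) give $\mathbb E[\xi_k\mid\mathcal E_k]\le C\Delta$. The first inequality of (B1), in reverse time, yields $\sum_k\xi_k\le Cn\Delta$.

In forward time, the conditional mean of $\xi_k$ is $\|G_{k-1}1_{\mathcal U}\|^2$. The second inequality of (B1) therefore yields
$$\sum_{k>k_0}\|G_{k-1}1_{\mathcal U}\|^2\le Cn\Delta.$$
By (A.10) and Lemma 2(i), the indicators may be removed. Thus $H=(n-k_0)^{-1}\sum_{k>k_0}G_{k-1}$ satisfies $\|H\|\le C\sqrt\Delta$, except with probability $Cn^4e^{-u}$.

*Step 3: symmetrization.* Averaging $H$ over all orderings of the data gives $F$. By Markov's inequality, except with probability $Cn^5e^{-u}$, at most a fraction $1/n$ of the orderings violate the last bound. For those orderings, $\|H\|\le Cn\sqrt\Delta$ by (A.10). Hence $\|F\|\le C\sqrt\Delta$.

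*Step 4: finitely many subsets.* Since $M\le n$, Lemma 4 gives $\widehat g-g_0=M^{-1}\sum_jw_{I_j}$, except with probability $Cn^5e^{-u}$. Given the data, the $w_{I_j}$ are independent, with mean $F$ and norm at most $C_*\sqrt\Delta\log^{3/2}n$. By (B3), except with probability $2e^{-u}$,
$$\Big\|\frac1M\sum_jw_{I_j}-F\Big\|\le C\sqrt\Delta\,\log^{3/2}n\,\Big(\sqrt{\frac uM}+\frac uM\Big)\le C\sqrt\Delta.$$
So $\|\widehat g-g^*\|^2\le C\Delta$. The total failure probability is at most $Cn^5e^{-8t}\le e^{-t}/2$. This proves Theorems 1 and 2.

For Corollary 1, the choice $k=\lceil n^{1/(2r+1)}\rceil$ gives $\omega_n\le Cn^{-2r/(2r+1)}$, and $\log^2n/n$ is of smaller order. Since $\log n\le\log(n/p_0)+\log p$, the condition $n\ge C_1p_0\log(2p)$ implies (3.1) with $t=\log n$ when $C_1$ is large. ∎

### A.4 Proof of Theorem 3

Let $d=\lfloor\log_2p\rfloor$. Take $x$ uniform on $\mathbb F_2^d$ and a uniform sign $\epsilon$, independent of each other and of $X$. The coordinates of $\mathbf Z$ are $\epsilon(-1)^{v\cdot x}$, $v\in\mathbb F_2^d$, completed by $p-2^d$ independent signs.

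*(i)* The Gilbert–Varshamov bound gives, among the words of length $b$ over $\kappa\ge2$ letters, a set of log-cardinality at least $0.3\,b\log\kappa$ with Hamming distances at least $b/8$. We use it in two ways, with a small constant $\alpha$.

- Take $b=\lceil n^{1/(2r+1)}\rceil$ and $\kappa=2$. Set $\gamma=0$ and $f=\alpha n^{-1/2}\sum_{\ell\le b}\pm s_\ell^{-1/2}\varphi_\ell$. Condition D gives $\|f\|_K\le1$.
- Take $b=p_0$ and $\kappa=2\lfloor p/p_0\rfloor$. Set $f=0$. In each of $p_0$ disjoint blocks of size $\lfloor p/p_0\rfloor$, give one coordinate of $\gamma$ the value $\pm\alpha\sqrt{\log\kappa/n}$.

Choose the family with the larger value of $E=b\log\kappa$, so that $E\asymp n\psi_n$. Its squared distances lie between $\alpha^2E/(4n)$ and $4\alpha^2E/n$. The Kullback–Leibler divergences equal $n\|g-g'\|^2/2\le2\alpha^2E$. Since $E$ is large for $n\ge n_1$, Fano's inequality proves (i).

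*(ii)* Let $a=\lfloor\log_2p_0\rfloor$, write $x=(x',x'')\in\mathbb F_2^a\times\mathbb F_2^{d-a}$, and take $f^*=0$. Take $c\le1/100$. The hypothesis makes $d$ large and gives $n\le4c\,2^ad$.

It suffices to find a finite family of distinct $2^a$-sparse regression functions such that, at every scale $D$, a uniformly chosen member is identified with probability at most $1/2$. The claim then follows by letting $D\to\infty$.

If $a\le d/2$, use
$$g_{A,v}=D\epsilon(-1)^{v\cdot x''}1\{x'=Ax''\},\qquad A\in\mathbb F_2^{a\times(d-a)},\ v\in\mathbb F_2^{d-a}.$$
The indicator is an average of $2^a$ characters, so these $2^{(a+1)(d-a)}$ distinct functions are $2^a$-sparse. A noiseless response takes values in $\{0,\pm D\}$ and is nonzero with probability $2^{-a}$. Its entropy is therefore at most $3(a+1)2^{-a}$ bits. By data processing and Fano's inequality, the identification probability is at most
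$$\frac{3n(a+1)2^{-a}+1}{(a+1)(d-a)}\le24c+\frac2d\le\frac12.$$

If $a>d/2$, use $g=D\epsilon\phi(x')$, with $\phi$ ranging over all maps $\mathbb F_2^a\to\{1,2,3,4\}$. These functions are also $2^a$-sparse. The number of unobserved values of $x'$ has mean
$$2^a(1-2^{-a})^n\ge2^ae^{-16ca}\ge4.$$
Its variance is at most its mean, because the corresponding indicators are negatively correlated. So all values are observed with probability at most $1/4$. Otherwise, $\phi$ at a missing value is guessed correctly with probability $1/4$. ∎

### A.5 Proof of Theorem 4

*(i)* Define $Af=(n^{-1/2}\langle B_{n+i},f\rangle_K)_{i\le n}$, and let $\tilde s_\ell$ be the eigenvalues of $A^*A$. Put $j=\lfloor m/8\rfloor$. Write $A=A_1+A_2$, where $A_1$ contains the first $2j$ terms of the singular value decomposition. Then
$$\|A_2\|_{\rm op}^2+\frac{\|A_2\|_{\rm HS}^2}m\le\frac9m\sum_{\ell>j}\tilde s_\ell.$$
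The residual $z=f^*-Pf^*$ is orthogonal to $\mathcal V$, so $\mathbb SAz=0$. Since $m\ge32u$, (B6) gives
$$\frac{\sqrt m}4\|A_1z\|_2\le\|\mathbb SA_1z\|_2=\|\mathbb SA_2z\|_2\le\big(\|A_2\|_{\rm HS}+2\sqrt m\|A_2\|_{\rm op}\big)\|z\|_K.$$
Hence $\|Az\|_2^2\le Cm^{-1}\sum_{\ell>j}\tilde s_\ell$. Both parts of Lemma 5 now give, except with total probability $Cne^{-u}\le e^{-t}/2$,
$$\langle z,Tz\rangle_K\le C\Big(\frac1m\sum_{\ell>j}s_\ell+\nu^2\Big)\le \frac Ct.$$
Condition on $\mathcal V$, which is independent of the first $n$ observations. Apply Theorem 2 with $g_0=(Pf^*,\gamma^*)$ and an enlarged $c_3$.

*(ii)* Let $P'$ project onto $T^{1/2}\mathcal V$. If $g^*=(\varphi_\ell,0)$, then
$$\|\widetilde g-g^*\|^2\ge s_\ell(1-\|P'\varphi_\ell\|_K^2).$$
As $\sum_\ell\|P'\varphi_\ell\|_K^2\le m$, at least half of the indices $\ell\le4m$ have $\|P'\varphi_\ell\|_K^2\le1/2$. The law of $\mathcal V$ does not depend on $\ell$, so some fixed $\ell\le4m$ has this property with probability at least $1/2$. ∎

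## Appendix B. Useful Lemmas

**(B1)** For adapted $0\le\xi_i\le b$, each of the inequalities
$$\sum\xi_i\le2\sum\mathbb E_{i-1}\xi_i+bu,\qquad \sum\mathbb E_{i-1}\xi_i\le2\sum\xi_i+2bu$$
fails with probability at most $e^{-u}$. This follows from the exponential supermartingales given by $e^y\le1+2y$ and $e^{-y}\le1-y/2$ on $[0,1]$.

**(B2)** For square-integrable adapted $\xi_i$ and $\theta>0$, except with probability $e^{-x}$,
$$\sum\xi_i\le\sum\mathbb E_{i-1}\xi_i+\frac\theta2\sum(\xi_i^2+\mathbb E_{i-1}\xi_i^2)+\frac x\theta.$$
This follows in the same way from $e^{y-y^2/2}\le1+y+y^2/2$.

**(B3)** (Pinelis, 1994.) Let $\xi_i$ be martingale differences in a Hilbert space, with $\|\xi_i\|\le b$ and $\sum\mathbb E_{i-1}\|\xi_i\|^2\le v$. Then $\|\sum\xi_i\|\le C(\sqrt{vu}+bu)$, except with probability $2e^{-u}$.

**(B4)** (Srebro, Sridharan and Tewari, 2010, Theorem 1, for the squared loss.) Let a class of functions $\phi$ satisfy $\phi^2\le b$. Let $\mathfrak R$ be its worst-case Rademacher complexity on $k$ points. For an i.i.d. sample $J$ of size $k$, except with probability $e^{-u}$, all members satisfy
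$$\|\phi\|^2\le C\big(\|\phi\|_J^2+\mathfrak R^2\log^3k+bu/k\big).$$

**(B5)** The indicators $\chi_i$ of a uniform subset of fixed size are negatively associated (Joag-Dev and Proschan, 1983). Splitting $b$ by sign, Cauchy–Schwarz and Hoeffding's lemma give $\mathbb E\exp\{\sum b_i(\chi_i-\mathbb E\chi_i)\}\le e^{\|b\|_2^2/4}$.

**(B6)** (Gordon's inequalities and Gaussian concentration; see Davidson and Szarek, 2001, and Halko et al., 2011.) Let $\mathbb S$ be standard Gaussian with $m$ rows. Its smallest singular value on a fixed $k$-dimensional subspace is at least $\sqrt m-\sqrt k-\sqrt{2u}$. For fixed $A$, we have $\|\mathbb SA\|_{\rm op}\le\|A\|_{\rm HS}+(\sqrt m+\sqrt{2u})\|A\|_{\rm op}$. Each statement fails with probability at most $e^{-u}$.

**(B7)** (Minsker, 2017; Tropp, 2015, Theorem 7.7.1.) Let $\xi_i$ be independent centered self-adjoint matrices, with $\|\xi_i\|_{\rm op}\le b$ and $\sum\mathbb E\xi_i^2\preceq V$. Put $v=\|V\|_{\rm op}$. For $x\ge\sqrt v+b/3$,
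$$\mathbb P\Big\{\lambda_{\max}\Big(\sum\xi_i\Big)>x\Big\}\le\frac{4\operatorname{tr}V}{v}\exp\Big(-\frac{x^2}{2v+2bx/3}\Big).$$
The bound is dimension-free, and extends to Hilbert–Schmidt operators by finite-rank approximation.

**Lemma 5.** *Let $n/5\le|I|\le n$ and $T_I=|I|^{-1}\sum_{i\in I}B_i\otimes B_i$.*

*(i) Let $\xi$ be a fixed function with $0\le\xi(\mathbf U)\le C(1+\|B\|_K^2)$. Except with probability $2e^{-u}$, its mean over $I$ is at most $2\mathbb E\xi+C\nu^2$. In particular, for fixed $k$ and with the same probability, the eigenvalues of $T_I$ beyond the $k$th sum to at most $2\sum_{\ell>k}s_\ell+C\nu^2$.*

*(ii) Except with probability $Cne^{-u}$, we have $T\preceq2T_I+C\nu^2\,\mathrm{Id}$.*

**Proof.** (i) Apply (B1) to $\xi1\{\|B\|_K\le R\}$. By (A.1) and the exponential Markov inequality, $\sum_{i\in I}\|B_i\|_K^21\{\|B_i\|_K>R\}\le Cu$, except with probability $e^{-u}$. This proves the first claim. For the second, let $\xi$ be the squared distance from $B$ to the span of $\varphi_1,\dots,\varphi_k$, and use Ky Fan's principle.

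(ii) Put $B'=B1\{\|B\|_K\le R\}$ and $T'=\mathbb E[B'\otimes B']$. By (A.1), $\|T-T'\|_{\rm op}\le Cn^{-2}$. Let $\theta=C'\nu^2$ with $C'$ large. We may assume $\|T'\|_{\rm op}\ge\theta$, since otherwise the claim is immediate.

Set $A_i=(T'+\theta)^{-1/2}B_i'$ and $D=\mathbb E[A_i\otimes A_i]$. Then $1/2\le\|D\|_{\rm op}\le1$ and $\operatorname{tr}D\le R^2/\theta\le n$. Apply (B7) to $\xi_i=(D-A_i\otimes A_i)/|I|$, with $b=R^2/(|I|\theta)$, $V=bD$ and $x=1/2$. Except with probability $8ne^{-u}$, this gives $T'-T_I\preceq(T'+\theta)/2$, and the claim follows. ∎
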